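# A Short Proof of the Convergence Rate of the Ramp Loss Linear Programming Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ramp loss linear programming support vector machine (ramp-LPSVM) minimizes a non-convex loss plus an $\ell_1$-penalty over a cone that depends on the sample. Huang, Shi, and Suykens (2014) proved its convergence rate by comparison with a second non-convex learning machine, which they analyzed through mixed integer programming and duality. We give a proof that needs no second machine. Any function in the reproducing kernel Hilbert space can be replaced by an element of the cone, with controlled $\ell_1$-norm, so that no sample margin drops by more than $\varepsilon$. This follows in a few lines from minimizing one quadratic function, and a standard uniform deviation bound completes the proof. The theorem is recovered with the same assumption, parameter and rate, with a smaller constant, and for all global minimizers simultaneously.

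**Keywords:** support vector machine, ramp loss, $\ell_1$-regularization, data-dependent hypothesis space, convergence rate

## 1. Introduction

Consider binary classification with inputs in a compact set $X\subset\mathbb R^n$ and labels in $Y=\{-1,1\}$. A function $h:X\to\mathbb R$ predicts the label $\mathrm{sgn}(h(x))$, with $\mathrm{sgn}(0)=1$. Fix a Mercer kernel $\mathcal K$, that is, a continuous, symmetric, positive semi-definite function on $X\times X$, and let $\mathcal H_{\mathcal K}$ be its reproducing kernel Hilbert space (Aronszajn, 1950). With $\mathcal K_x=\mathcal K(\cdot,x)$ and $\kappa=\sup_{x\in X}\sqrt{\mathcal K(x,x)}$, every $f\in\mathcal H_{\mathcal K}$ satisfies

$$f(x)=\langle f,\mathcal K_x\rangle_{\mathcal K},\qquad \|f\|_\infty\le\kappa\|f\|_{\mathcal K}.$$

The ramp loss (see Collobert et al., 2006) limits the influence of outliers by capping the hinge loss at one. As a function of the margin $t=yh(x)$, it is

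$$\phi(t)=L_{\rm ramp}(1-t)=\min\{1,\max\{0,1-t\}\}.$$

For a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ and a vector $\alpha\in\mathbb R^m$, put

$$\mathcal E_{\mathbf z}(h)=\frac1m\sum_{i=1}^m\phi(y_ih(x_i)),\qquad f_\alpha=\sum_{i=1}^m\alpha_iy_i\mathcal K_{x_i}.$$

Given $\mu>0$, the ramp-LPSVM of Huang et al. (2014) outputs $f_{\mathbf z,\mu}=f_{\alpha^*}+b^*$, where

$$(\alpha^*,b^*)\in\operatorname*{argmin}_{\alpha\succeq0,\ b\in\mathbb R}\ \mu\|\alpha\|_1+\mathcal E_{\mathbf z}(f_\alpha+b)\tag{1}$$

and $\alpha\succeq0$ means that every $\alpha_i$ is non-negative. Their main theorem (Theorem 5 in that paper) bounds the excess misclassification error of $\mathrm{sgn}(f_{\mathbf z,\mu})$.

The difficulty is that the hypothesis of the theorem supplies a good function in $\mathcal H_{\mathcal K}$, whereas (1) searches only the random cone $\{f_\alpha:\alpha\succeq0\}$ and charges a different penalty. For the hinge loss, Wu and Zhou (2005) bridged this gap by using the quadratic programming SVM as a stepping stone. Huang et al. (2014) adapted that idea, with ramp-SVM as the stepping stone. Since ramp-SVM is non-convex, they rewrite it as the mixed integer program of Brooks (2011) and fix an optimal binary vector. They then remove constraints by an exchange argument and extract an $\ell_1$-bound from the Karush-Kuhn-Tucker system of the remaining problem. Theirs is the only earlier proof of the theorem that we know. Other analyses of $\ell_1$-penalized kernel expansions, such as Song and Zhang (2011) and Tong et al. (2013), treat convex losses under additional assumptions on the kernel and the input space.

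We instead move the good function into the cone directly, by an $\ell_1$-penalized projection that involves neither the loss nor the offset. The projection controls every sample margin from below. Monotonicity and Lipschitz continuity of the loss are then enough, and its non-convexity never has to be addressed.

This step has familiar relatives. Its proof uses the first-order condition of a non-negative lasso (Tibshirani, 1996), posed in the norm of $\mathcal H_{\mathcal K}$. Its conclusion resembles the perceptron bound of Novikoff (1962) and the Hilbert space regularity lemma of Lovász and Szegedy (2007). A trade-off of the same order between weight size and accuracy was found by Srebro (2007) and Kar and Jain (2012), for expected losses when a kernel is used as a similarity function. Our contribution is the observation that a one-sided version on the sample replaces the whole stepping-stone analysis. The sample error is treated by the Rademacher method of Bartlett and Mendelson (2002), as in the original proof.

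Section 2 gives the projection, the error decomposition and the main theorem. Section 3 concludes, and Appendix A bounds the sample error and finishes the proof.

## 2. Theoretical Properties

In this section we first relate the ramp risk to the misclassification error. Proposition 1 then constructs a feasible point of (1), Theorem 2 turns it into an error decomposition, and Theorem 3 states the rate.

Let the sample points be drawn independently from a Borel probability measure $\rho$ on $X\times Y$. The misclassification error of a classifier $\mathcal C:X\to Y$ and the ramp risk of a measurable function $h$ are

$$\mathcal R(\mathcal C)=\rho\{(x,y):\mathcal C(x)\ne y\},\qquad \mathcal E(h)=\int_{X\times Y}\phi(yh(x))\,d\rho.$$

Huang et al. (2014) also write these as $\mathcal R_{L_{\rm mis},\rho}(\mathcal C)$ and $\mathcal R_{L_{\rm ramp},\rho}(h)$. Let $f_c:X\to Y$ be the Bayes rule, which minimizes $\mathcal R$. Then

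$$\mathcal R(\mathrm{sgn}(h))\le\mathcal E(h),\qquad \mathcal R(f_c)=\mathcal E(f_c).\tag{2}$$

The inequality holds because a misclassified point has $yh(x)\le0$, and hence loss one. The equality holds because $\phi(1)=0$ and $\phi(-1)=1$.

The next proposition is the key step.

**Proposition 1** *For every sample $\mathbf z$, every $g\in\mathcal H_{\mathcal K}$ and every $\varepsilon>0$, there is $\alpha\succeq0$ such that*

$$\|\alpha\|_1\le\frac{\|g\|_{\mathcal K}^2}{2\varepsilon}\qquad\text{and}\qquad y_if_\alpha(x_i)\ge y_ig(x_i)-\varepsilon,\quad i=1,\dots,m.$$

**Proof** The function

$$Q(\alpha)=\|g-f_\alpha\|_{\mathcal K}^2+2\varepsilon\|\alpha\|_1$$

is continuous and tends to infinity with $\|\alpha\|_1$, so it has a minimizer $\alpha$ on $[0,\infty)^m$. The first claim follows from $Q(\alpha)\le Q(0)=\|g\|_{\mathcal K}^2$. Increasing $\alpha_i$ by $t>0$ cannot decrease $Q$, so the reproducing property gives

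$$0\le 2t\big(\varepsilon-y_ig(x_i)+y_if_\alpha(x_i)\big)+t^2\mathcal K(x_i,x_i).$$

Dividing by $2t$ and letting $t\downarrow0$ proves the second claim. ■

The output of (1) can now be compared with any function in $\mathcal H_{\mathcal K}$ and any offset.

**Theorem 2** *Let $\mu,\lambda>0$, $g\in\mathcal H_{\mathcal K}$ and $b\in\mathbb R$. For any global minimizer of (1), define the sample error*

$$\mathcal S=\{\mathcal E(f_{\mathbf z,\mu})-\mathcal E_{\mathbf z}(f_{\mathbf z,\mu})\}+\{\mathcal E_{\mathbf z}(g+b)-\mathcal E(g+b)\}.$$

*Then*

$$\mathcal R(\mathrm{sgn}(f_{\mathbf z,\mu}))-\mathcal R(f_c)\le\Big\{\frac\lambda2\|g\|_{\mathcal K}^2+\mathcal E(g+b)-\mathcal E(f_c)\Big\}+\frac\mu\lambda+\mathcal S.\tag{3}$$

**Proof** Take $\alpha$ from Proposition 1 with $\varepsilon=\mu/\lambda$, so that $\mu\|\alpha\|_1\le\frac\lambda2\|g\|_{\mathcal K}^2$. At each sample point, the margin of $f_\alpha+b$ is at least that of $g+b$ minus $\varepsilon$. Since $\phi$ is non-increasing and 1-Lipschitz, the loss of $f_\alpha+b$ there exceeds that of $g+b$ by at most $\varepsilon$. As $(\alpha,b)$ is feasible for (1),

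$$\mathcal E_{\mathbf z}(f_{\mathbf z,\mu})\le\mu\|\alpha\|_1+\mathcal E_{\mathbf z}(f_\alpha+b)\le\frac\lambda2\|g\|_{\mathcal K}^2+\mathcal E_{\mathbf z}(g+b)+\frac\mu\lambda.\tag{4}$$

By the definition of $\mathcal S$, this gives $\mathcal E(f_{\mathbf z,\mu})\le\frac\lambda2\|g\|_{\mathcal K}^2+\mathcal E(g+b)+\frac\mu\lambda+\mathcal S$. Now apply (2). ■

The infimum of the expression in braces in (3) is the approximation error

$$\mathcal A(\lambda)=\inf_{g\in\mathcal H_{\mathcal K},\ b\in\mathbb R}\Big\{\frac\lambda2\|g\|_{\mathcal K}^2+\mathcal E(g+b)-\mathcal E(f_c)\Big\}.$$

We impose on it the same condition as Huang et al. (2014).

**Assumption 1** *There are $0<\beta\le1$ and $c_\beta>0$ such that $\mathcal A(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.*

Their main theorem follows, in this form.

**Theorem 3** *Let Assumption 1 hold, and let $m\ge1$, $\mu=m^{-\frac{\beta+1}{4\beta+2}}$ and $0<\delta<1$. With probability at least $1-\delta$, every global minimizer of (1) satisfies*

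$$\mathcal R(\mathrm{sgn}(f_{\mathbf z,\mu}))-\mathcal R(f_c)\le\tilde c\,\Big(\log\frac4\delta\Big)^{1/2}m^{-\frac{\beta}{4\beta+2}},\qquad \tilde c=6+c_\beta+4\kappa^2.\tag{5}$$

Only the estimate of $\mathcal S$ and the choice of $\lambda$ remain, and both are given in Appendix A.

The original proof yields $\tilde c=15+2c_\beta+6\kappa^2$, for a minimizer selected to have a bounded offset. It also works with minimizers of two auxiliary non-convex problems, ramp-SVM and its population version. Neither minimizer is needed here, and the mixed integer program, the exchange argument and the dual variables disappear with them. The only auxiliary problem we solve is the minimization of $Q$.

## 3. Conclusion

The convergence theorem for ramp-LPSVM follows from one penalized projection and one uniform deviation bound. The projection handles the dependence of the cone on the data, the sign constraints and the $\ell_1$-penalty together. Because it does not involve the loss, inequality (4) holds with the same proof for every non-increasing 1-Lipschitz margin loss, including the hinge loss of the ordinary linear programming SVM.

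## Appendix A.

This appendix completes the proof of Theorem 3. We use two textbook facts about independent, identically distributed samples. Both also underlie the results of Bartlett and Mendelson (2002) quoted in the original proof.

*Bounded differences* (McDiarmid, 1989). Suppose that a measurable function $\Phi(\mathbf z)$ changes by at most $c$ whenever one of the $m$ sample points is replaced. Then, with probability at least $1-\delta$,

$$\Phi\le\mathbb E\Phi+c\sqrt{\frac m2\log\frac1\delta}.\tag{6}$$

*Symmetrization and contraction* (Ledoux and Talagrand, 1991; in this form, Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9). Let $\mathcal F$ be a non-empty bounded subset of $C(X)$. Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of $\mathbf z$. For risks defined by any 1-Lipschitz margin loss,

$$\mathbb E\sup_{h\in\mathcal F}\{\mathcal E(h)-\mathcal E_{\mathbf z}(h)\}\le\frac2m\,\mathbb E\sup_{h\in\mathcal F}\sum_{i=1}^m\sigma_ih(x_i).\tag{7}$$

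These suprema are measurable because $C(X)$ is separable.

**Lemma 4** *Fix $\mu>0$, $g\in\mathcal H_{\mathcal K}$, $b\in\mathbb R$ and $0<\delta<1$, none depending on the sample. With probability at least $1-\delta$, every global minimizer of (1) satisfies*

$$\mathcal S\le\frac{4\kappa^2}{\mu\sqrt m}+\frac{2+\sqrt{2\log(1/\delta)}}{\sqrt m}.$$

**Proof** Put $B=1+\kappa^2/\mu$ and

$$\mathcal F=\{f+a:\ f\in\mathcal H_{\mathcal K},\ \|f\|_{\mathcal K}\le\kappa/\mu,\ a\in[-B,B]\}.$$

The objective in (1) equals one at $(0,0)$, so $\|\alpha^*\|_1\le1/\mu$. Hence $\|f_{\alpha^*}\|_{\mathcal K}\le\kappa/\mu$ and $\|f_{\alpha^*}\|_\infty\le B-1$. If $b^*>B$, then $f_{\alpha^*}+b^*$ and $f_{\alpha^*}+B$ are both at least one throughout $X$, so their losses agree at every $(x,y)$. The case $b^*<-B$ is symmetric. Thus $f_{\mathbf z,\mu}$ always has the same loss function as some member of $\mathcal F$, and

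$$\mathcal S\le\Phi(\mathbf z):=\sup_{h\in\mathcal F}\{\mathcal E(h)-\mathcal E_{\mathbf z}(h)\}+\{\mathcal E_{\mathbf z}(g+b)-\mathcal E(g+b)\}.$$

The last term has mean zero, so (7) gives

$$\mathbb E\Phi\le\frac2m\left(\frac\kappa\mu\,\mathbb E\Big\|\sum_{i=1}^m\sigma_i\mathcal K_{x_i}\Big\|_{\mathcal K}+B\,\mathbb E\Big|\sum_{i=1}^m\sigma_i\Big|\right)\le\frac2{\sqrt m}\Big(\frac{\kappa^2}\mu+B\Big)=\frac{4\kappa^2}{\mu\sqrt m}+\frac2{\sqrt m}.$$

The second inequality holds because the two random sums have second moments $\sum_i\mathbb E\,\mathcal K(x_i,x_i)\le m\kappa^2$ and $m$. Since $0\le\phi\le1$, replacing one sample point changes $\Phi$ by at most $2/m$. The lemma now follows from (6). ■

**Proof of Theorem 3.** Set $\lambda=m^{-\frac1{4\beta+2}}$ and $r=m^{-\frac\beta{4\beta+2}}$, so that

$$\lambda^\beta=\frac\mu\lambda=\frac1{\mu\sqrt m}=r,\qquad\frac1{\sqrt m}\le r.$$

By Assumption 1, there is a pair $(g,b)$, not depending on the sample, for which the expression in braces in (3) is at most $(c_\beta+1)r$. By Theorem 2 and Lemma 4, with probability at least $1-\delta$, every global minimizer satisfies

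$$\mathcal R(\mathrm{sgn}(f_{\mathbf z,\mu}))-\mathcal R(f_c)\le\Big(c_\beta+4+4\kappa^2+\sqrt{2\log(1/\delta)}\Big)\,r.$$

Since $\log(4/\delta)\ge\max\{1,\log(1/\delta)\}$ and $\sqrt2<2$, this implies (5). ■
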